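# One Observation for Gaussianity, Arbitrarily Many for Direction: The Cost of Replacing the Gaussianity Test in LiNGAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Zhang (2025) propose to replace the Gaussianity test in the bivariate LiNGAM by an independence test in the reverse regression. We determine what this replacement costs in sample size. For every $N$ we construct a model $Y=2X+\epsilon_Y$, with standard normal $X$, in which one observation rejects Gaussianity. Yet $N$ observations are almost indistinguishable from a mixture of LiNGAMs with the opposite direction. The obstacle is the unknown reverse slope. For noise modulated periodically at frequency $T$, the direction requires $(1/\kappa+o(1))\log T$ observations, where $\kappa$ solves an entropy minimization problem. For standardized noise whose density ratio to the normal is bounded and has modulus of continuity $\omega$, the worst ratio of the two sample sizes has order $1+\sup_h\omega(h)\log(1/h)$. The replacement therefore costs only a constant factor exactly when $\omega$ is log-Hölder.

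## 1 Introduction

Deciding which of two correlated variables drives the other is a basic task in causal inference. The linear non-Gaussian acyclic model (LiNGAM) makes this possible from observational data (Shimizu et al., 2006, 2011). By the Darmois–Skitovich theorem, a nondegenerate dependent pair has independent linear regression residuals in both directions only if it is Gaussian.

Ding and Zhang (2025) use this fact to remove the Gaussianity test from the procedure. When the cause is Gaussian, as in their experiments, the noise is Gaussian if and only if the reverse residual is independent of its regressor. They further state that the tests of these two hypotheses agree on every sample. However, their argument identifies the decision of a test with the truth of its hypothesis, so it supports only the population statement. A weaker claim remains plausible: the independence test should need about as many observations as the Gaussianity test.

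To our knowledge, earlier work does not decide this claim. Genin and Mayo-Wilson (2020) show that the direction can be learned with control of the error probability. Tests that account for fitted coefficients, and inference on causal direction, are developed by Sen and Sen (2014), Wang et al. (2023), Schkoda and Drton (2023) and Prakash et al. (2026). Stability theorems such as those of Mahvari and Kramer (2022) relate dependence to non-Gaussianity in the population. A lower bound obtained by comparison with a nearby Gaussian law applies to both tests, and so cannot separate them.

This paper shows that the weaker claim fails by an unbounded factor (Theorem 4.3). A reverse model can reproduce periodic structure of the forward noise by splitting it between its two disturbances. A small random change of the slope then hides both pieces and leaves their sum visible. We find the exact asymptotic number of observations needed to expose this imitation (Theorem 4.5). We also give a test that handles all slopes at once, and use it to identify the regularity under which the claim is true (Theorems 5.2 and 5.3).

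Several ideas come from elsewhere. Shah and Peters (2020) hide dependence in fine digits to show that conditional independence is untestable. Gaussians with a hidden periodic direction appear in Bruna et al. (2021). Our truncation in Lemma 4.2 is the soft-covering argument of Wyner (1975) and Han and Verdú (1993), with a single real slope in place of a random codebook. The upper bounds maximize over a confidence set, as in Berger and Boos (1994), and use standard symmetrization (de la Peña and Giné, 1999).

## 2 Notation

Let $\phi$ be the standard normal density and $\|\cdot\|$ the norm of $L^2(\phi)$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure.

**Definition 2.1 (Bivariate LiNGAM with one Gaussian source).** Fix $a>0$, and let $Y=aX+\epsilon_Y$ with $X\perp\epsilon_Y$. One source, denoted $Z$, is standard normal. The other, denoted $W$, has law $\nu$. The law of the observed pair is $P_\nu$.

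The case $W=\epsilon_Y$ is the experimental setting of Ding and Zhang. All results also hold when $W=X$, where the non-Gaussian source is observed directly. In both cases,
$$U:=\frac{Y}{\sqrt{1+a^2}}=pW+qZ,\qquad p,q>0,\quad p^2+q^2=1 .$$
The pair $(U,W)$ is a fixed invertible linear function of $(X,Y)$. We use these coordinates under every hypothesis.

**Definition 2.2 (Sample size of a test).** For a law $P$ and a null hypothesis $\mathcal H$, let $n(P,\mathcal H)$ be the least $n$ for which some test on $n$ i.i.d. observations has level at most $1/3$ on $\mathcal H$ and power at least $2/3$ at $P$.

Positive constants $c,C,T_0$ may change from line to line. They depend only on $a$ and, from Section 5 on, on a density bound $B$.

## 3 Problem Formulation

The null hypothesis of the **Gaussianity test** is the set $\mathcal G$ of all centered bivariate Gaussian laws. Under $\mathcal G$, we have $W\sim N(0,\sigma^2)$ for some $\sigma\ge0$.

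The null hypothesis of the **independence test** is the reverse model $X=bY+\epsilon_X$ with $Y\perp\epsilon_X$. Put $t=(1-ab)\sqrt{1+a^2}$ if $W=\epsilon_Y$, and $t=b\sqrt{1+a^2}$ if $W=X$. Then $X-bY$ is a nonzero multiple of $W-tU$, so this hypothesis is
$$\mathcal R=\bigcup_{t\in\mathbb R}\mathcal R_t,\qquad \mathcal R_t=\{Q:\ U\perp W-tU\text{ under }Q\}.$$
The union is needed because a method should rarely announce $X\to Y$ when the truth is $Y\to X$, whatever the slope.

Define
$$n_{GT}(\nu)=n(P_\nu,\mathcal G),\qquad n_{IT}(\nu)=n(P_\nu,\mathcal R).$$
Both tests may be tuned to $P_\nu$, and both must be valid for every slope. Since $\mathcal G\subset\mathcal R$, we have $n_{GT}\le n_{IT}$. The question is when $n_{IT}\le Cn_{GT}$.

Our lower bounds use the following standard fact. If $P^{\otimes n}$ is within total variation $\eta$ of a mixture of laws $Q^{\otimes n}$ with $Q\in\mathcal H$, then the power of any test exceeds its level by at most $\eta$.

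## 4 Inequivalence of Gaussianity Test and Independence Test in the LiNGAM

For a probability density $\rho$ on $\mathbb T$, let $\nu_{\rho,T}$ have density proportional to $\phi(w)\rho(Tw)$. Write $P_{\rho,T}$ for the corresponding model.

We repeatedly use a *wrapping estimate*. If $\xi$ is a normal vector in dimension one or two with covariance at least $cI$, then $T\xi \bmod 2\pi$ has density $1+O(e^{-cT^2/2})$, uniformly, for $T\ge T_0$. Indeed, its $k$th Fourier coefficient has modulus at most $e^{-cT^2|k|^2/2}$. For $n\le T$, a product of $n$ such factors is $1+O(1/T)$.

The first lemma shows that averaging over one slope randomizes $n$ phases at once.

**Lemma 4.1.** *Let $T\ge T_0$, $n\le T$ and $0<\lambda\le p$. Let $\mathbf U$ be standard normal in $\mathbb R^n$, and let $t$ be uniform on $[p,p+\lambda]$. Every $H\in L^2(\mathbb T^n)$ with mean zero satisfies*
$$\mathbb E_{\mathbf U}\big|\mathbb E_tH(Tt\mathbf U)\big|^2\le\frac{C}{T\lambda}\int |H|^2 .$$

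*Proof.* For each $t$, the vector $Tt\mathbf U \bmod 2\pi$ has density at most $2$. By approximation, we may therefore assume that $H$ is a trigonometric polynomial. The left side is then at most
$$\sum_{k,l\ne0}|\hat H_k||\hat H_l|K(k,l),\qquad K(k,l)=\mathbb E_{t,t'}\,e^{-T^2|tk-t'l|^2/2},$$
where $t'$ is an independent copy of $t$. The kernel is symmetric, so it suffices to bound its row sums by $C/(T\lambda)$. We have
$$\sum_{l\in\mathbb Z^n}K(k,l)=\mathbb E_{t,t'}\prod_{i=1}^n\Theta_{t'}(tk_i),\qquad \Theta_{t'}(x)=\sum_{j\in\mathbb Z}e^{-T^2(x-t'j)^2/2}.$$
The function $\Theta_{t'}$ has period $t'$ and integral $\sqrt{2\pi}/T$ over a period. At most one of its terms has $|x-t'j|<p/2$, so $\Theta_{t'}\le1+1/T$ for $T\ge T_0$.

Choose $i$ with $k_i\neq0$. The product of the other factors is at most $e$. The range of $tk_i$ has length $|k_i|\lambda$ and is covered by at most $|k_i|\lambda/t'+1$ periods. Hence
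$$\mathbb E_t\Theta_{t'}(tk_i)\le\frac{\sqrt{2\pi}}T\Big(\frac1{t'}+\frac1{|k_i|\lambda}\Big)\le\frac{2\sqrt{2\pi}}{T\lambda}.\qquad\square$$

Now suppose that $\rho=f*g$ for densities $f,g$ on $\mathbb T$. Let $G_t$ be the Gaussian density under which $U\sim N(0,1)$ and $W-tU\sim N(0,q^2)$ are independent. The density of $P_{\rho,T}$ is proportional to $G_p(u,w)\rho(Tw)$. Define $Q_t$ by the density proportional to
$$G_t(u,w)\,f(Ttu)\,g\big(T(w-tu)\big).\tag{1}$$
This factors in $u$ and $w-tu$, so $Q_t\in\mathcal R_t$.

Let $\iota_1,\iota_2,\dots$ be independent copies of
$$\iota=\log\frac{f(\alpha)g(\beta)}{\rho(\alpha+\beta)},$$
where $\alpha\sim f$ and $\beta\sim g$ are independent.

**Lemma 4.2.** *Under the conditions of Lemma 4.1, every $M\ge1$ satisfies*
$$\mathrm{TV}\big(P_{\rho,T}^{\otimes n},\ \mathbb E_tQ_t^{\otimes n}\big)\le C\Big[\lambda\sqrt n+\sqrt{\frac M{T\lambda}}+\Pr\Big(\sum_{i\le n}\iota_i>\log M\Big)\Big].$$
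*The constants do not depend on $f$ or $g$.*

*Proof.* **Fixing the Gaussian factor.** Define $\tilde Q_t$ by (1) with $G_p$ in place of $G_t$. By the wrapping estimate, the normalizing constants of $P_{\rho,T}$, $Q_t$ and $\tilde Q_t$ are all $1+O(e^{-cT^2})$.

The function $\sqrt{G_tG_p}$ is a multiple of a Gaussian density whose covariance is bounded below. Its mass is
$$\int\phi(u)e^{-(t-p)^2u^2/(8q^2)}du\ge1-C\lambda^2 .$$
Apply the wrapping estimate to this Gaussian. It shows that the Hellinger affinity of $Q_t$ and $\tilde Q_t$ is at least $1-C\lambda^2-Ce^{-cT^2}$. Affinity is multiplicative, so
$$\mathrm{TV}(Q_t^{\otimes n},\tilde Q_t^{\otimes n})\le C\lambda\sqrt n+C/T.$$

**Averaging the phases.** For $\alpha,\theta\in\mathbb T^n$, put
$$F(\alpha,\theta)=\prod_if(\alpha_i)g(\theta_i-\alpha_i),\qquad R(\theta)=\prod_i\rho(\theta_i)=\int F(\alpha,\theta)\,d\alpha .$$
With $\theta=T\mathbf W \bmod 2\pi$, the distance between $P_{\rho,T}^{\otimes n}$ and $\mathbb E_t\tilde Q_t^{\otimes n}$ is at most
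$$\mathbb E_{G_p^{\otimes n}}\big|\mathbb E_tF(Tt\mathbf U,\theta)-R(\theta)\big|+C/T.\tag{2}$$
Given $\mathbf U$, the vector $\theta$ has density at most $2$. At the cost of a factor $2$, we may thus take $\theta$ uniform and independent of $\mathbf U$.

Split $F=F'+F''$, where $F'=F\,\mathbf 1\{F\le MR\}$. For each $\theta$, we have $\int F'^2d\alpha\le MR(\theta)^2$. Lemma 4.1 gives
$$\mathbb E_{\mathbf U}\Big|\mathbb E_tF'(Tt\mathbf U,\theta)-\int F'd\alpha\Big|\le CR(\theta)\sqrt{\frac M{T\lambda}},$$
and $R$ integrates to one.

Since $Tt\mathbf U \bmod 2\pi$ has density at most $2$, the contribution of $F''$ is at most
$$3\iint F''=3\Pr\Big(\sum_i\iota_i>\log M\Big).$$
These two estimates bound (2). The terms $C/T$ are absorbed by $\sqrt{M/(T\lambda)}$. $\square$

**Theorem 4.3.** *For every $N$ and $\eta>0$ there is a symmetric law $\nu$ with the following properties. Its density is smooth and at most an absolute constant times $\phi$.*

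1. *One observation gives a test of $\mathcal G$ with level $0.05$ and power $1$.*
2. *Let $t^*$ be the least-squares slope of $W$ on $U$ under $P_\nu$. Three observations give a test of $\mathcal R_{t^*}$ with level $1/4$ and power at least $0.95$.*
3. *The law $P_\nu^{\otimes N}$ is within total variation $\eta$ of a mixture of laws $Q^{\otimes N}$. Each $Q$ is a LiNGAM with direction $Y\to X$ and two non-Gaussian sources.*

*In particular, if $\eta<1/3$, then $n_{GT}(\nu)=1$ and $n_{IT}(\nu)>N$.*

*Proof.* Fix a smooth even density $f$ supported in $[-\frac1{30},\frac1{30}]$, and let $g=f(\cdot-\pi)$. Then $\rho=f*g$ is supported in the arc $S=[\pi-\frac1{15},\pi+\frac1{15}]$. Take $\nu=\nu_{\rho,T}$ with $T$ large.

For (1), reject when $TW_1\in S \pmod{2\pi}$. The power is one. Under $\mathcal G$, either $W_1=0$ or $|TW_1|$ has a decreasing density. In the latter case, the mass of $2\pi j+S$ is at most $2/(15\pi)$ times the mass of $[2\pi j,\,2\pi j+\pi+\frac1{15}]$. Summing over $j\ge0$ bounds the level by $2/(15\pi)<0.05$.

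For (2), let $W^*=t^*U_2+W_3-t^*U_3$. Reject when $TW_1\in S$ and $TW^*\notin S$. Under $\mathcal R_{t^*}$, the variables $W_1$ and $W^*$ are i.i.d., so the level is at most $\max_x x(1-x)=1/4$.

Under $P_\nu$, the variable $W^*$ has the independent normal summand $t^*q(Z_2-Z_3)$, and $t^*\to p$ as $T\to\infty$. By the wrapping estimate, the power tends to $1-1/(15\pi)>0.95$.

For (3), apply Lemma 4.2 with $n=N$, $M=T^{1/2}$ and $\lambda=T^{-1/4}$. All three terms tend to zero. Both sources of $Q_t$ have densities that vanish on intervals, so they are non-Gaussian. The slopes $b$ tend to $a/(1+a^2)\ne0$. $\square$

Part (3) applies to every causal discovery method, including GaussDetect-LiNGAM with any independence test. Suppose a method returns $X\to Y$ with probability $0.95$ on $N$ observations from $P_\nu$. Then it returns $X\to Y$ with probability at least $0.95-\eta$ under some LiNGAM in which $Y$ causes $X$. Part (2) shows that the unknown slope is responsible.

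For upper bounds we first need to localize the slope. Let $\hat t$ be the sample least-squares slope of $W$ on $U$, fitted with an intercept, and let $\hat v_U,\hat v_W$ be the sample variances. For $0<x\le1$, define the event
$$E_x=\{\hat v_U>0,\ \ \hat v_W\le2\hat v_U,\ \ |\hat t-p|\le x/2\}.$$

**Lemma 4.4.** *If $Q\in\mathcal R_t$ and $|t-p|>x$, then $Q^{\otimes n}(E_x)\le 9/((n-1)x^2)$. No moments of $Q$ are required.*

*Proof.* On $E_x$, the squared sample correlation of $U$ and $W-tU$ is at least
$$\frac{(\hat t-t)^2}{2+(\hat t-t)^2}\ge\frac{x^2}9 .$$
Under $Q$, permuting the values of $W-tU$ preserves the law of the sample. The squared correlation of two nonconstant vectors has mean $1/(n-1)$ over a uniform permutation. Markov's inequality finishes the proof. $\square$

For a density $f$ on $\mathbb T$, put $D(f)=\int f\log f$. Define
$$\kappa(\rho)=\inf\{D(f)+D(g)-D(\rho):\ f*g=\rho\},$$
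with $\inf\emptyset=\infty$. The next theorem shows that construction (1) is optimal for periodic noise, including the constant.

**Theorem 4.5.** *Let $\rho$ be a bounded, nonconstant density on $\mathbb T$. Then $\kappa=\kappa(\rho)>0$. As $T\to\infty$,*
$$n_{GT}(\nu_{\rho,T})=O(1),\qquad \frac{n_{IT}(\nu_{\rho,T})}{\log T}\to\frac1\kappa .$$
*More precisely, fix $s>0$ and let $n=\lfloor s\log T\rfloor$. If $s<1/\kappa$, every test of $\mathcal R$ has power at most its level plus $o(1)$. If $s>1/\kappa$, some test has level $o(1)$ and power $1-o(1)$.*

*Proof.* **Gaussianity.** Choose $k\ne0$ with $\hat\rho_k\ne0$. Reject when
$$n^{-1}\sum_j W_j^2\ge\tfrac12\qquad\text{and}\qquad\Big|n^{-1}\sum_j e^{ikTW_j}\Big|\ge\tfrac12|\hat\rho_k|.$$
Under $N(0,\sigma^2)$ with $\sigma^2\le1/6$, the first event has probability at most $1/3$. For larger $\sigma$, the mean of $e^{ikTW}$ tends to zero uniformly. Under $\nu_{\rho,T}$ its modulus tends to $|\hat\rho_k|$, and $\mathbb EW^2\to1$ with bounded fourth moments. By Chebyshev's inequality, a sample size depending only on $\rho$ suffices.

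**Positivity of $\kappa$.** Let $\Pi$ be the law on $\mathbb T^2$ with density $\rho(\alpha+\beta)$. Let $\mathcal K$ be the set of products $\mu_1\otimes\mu_2$ of probability measures with $\mu_1*\mu_2=\rho$. This set is nonempty and weakly compact.

A member of $\mathcal K$ with densities $f,g$ has relative entropy $D(f)+D(g)-D(\rho)$ from $\Pi$. Every other member has infinite relative entropy. By lower semicontinuity,
$$\kappa=\min_{\mu\in\mathcal K}\mathrm{KL}(\mu\|\Pi).$$
The law $\Pi$ has uniform marginals but is not uniform, so $\Pi\notin\mathcal K$. Hence $\kappa>0$.

**Lower bound.** If $s\kappa<1$, choose $f,g$ and $\eta>0$ with $s\,\mathbb E\iota<1-2\eta$. Apply Lemma 4.2 with $M=T^{1-2\eta}$ and $\lambda=T^{-\eta}$. The first two terms tend to zero. So does the third, by the law of large numbers.

**Upper bound.** Fix $\kappa'$ with $1/s<\kappa'<\kappa$. Let $\operatorname{dist}$ denote the 1-Wasserstein distance. By compactness and lower semicontinuity, there are $\zeta,\zeta'>0$ such that:

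- $\mathrm{KL}(\mu\|\Pi)>\kappa'$ whenever $\operatorname{dist}(\mu,\mathcal K)\le3\zeta$;
- $\operatorname{dist}(\mu_1\otimes\mu_2,\mathcal K)\le\zeta$ whenever $\operatorname{dist}(\mu_1*\mu_2,\rho)\le2\zeta'$.

Let $\hat\mu_t$ be the empirical law on $\mathbb T^2$ of the points $(TtU_i,\,T(W_i-tU_i))$, and let $I=[p/2,3p/2]$. Reject when all of the following hold:

(a) the event $E_{p/2}$ occurs;

(b) the empirical law of the $TW_i$ on $\mathbb T$ is within $\zeta'$ of $\rho$;

(c) $\operatorname{dist}(\hat\mu_t,\mathcal K)>2\zeta$ for every $t\in I$.

For the level, let $Q\in\mathcal R_t$. If $t\notin I$, Lemma 4.4 applies. If $t\in I$, then $\hat\mu_t$ is the empirical law of a sample from some product $\mu_1\otimes\mu_2$. On a compact metric space, empirical laws converge in probability uniformly over the sampling law. Thus (b) has probability $o(1)$ if $\operatorname{dist}(\mu_1*\mu_2,\rho)>2\zeta'$, and otherwise (c) has probability $o(1)$.

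For the power, (a) and (b) hold with probability $1-o(1)$ under $P_{\rho,T}$. For each $t\in I$, the wrapping estimate bounds the joint law of the $n$ phase pairs by $2\Pi^{\otimes n}$.

Sanov's theorem (Dembo and Zeitouni, 1998) states that, for a closed set $\mathcal F$ of laws, the empirical law $\hat\mu$ satisfies
$$\limsup_n n^{-1}\log\Pi^{\otimes n}(\hat\mu\in\mathcal F)\le-\inf_{\mu\in\mathcal F}\mathrm{KL}(\mu\|\Pi).$$
Hence, for large $T$ and every $t\in I$,
$$\Pr\big(\operatorname{dist}(\hat\mu_t,\mathcal K)\le3\zeta\big)\le2e^{-n\kappa'}.$$
With probability $1-o(1)$ we have $n^{-1}\sum|U_i|\le2$, and then $t\mapsto\hat\mu_t$ is $4T$-Lipschitz. A union bound over $O(T)$ grid points shows that (c) fails with probability $O(Te^{-n\kappa'})+o(1)=o(1)$. $\square$

## 5 Algorithms

We now give a test that does not require periodic noise. Fix $B\ge2$. Let $\mathcal N$ be the set of non-Gaussian laws with mean $0$, variance $1$ and density $r\phi$, where $r\le B$.

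For $0\le h<1$ and a standard normal $\xi$, define
$$O_hf(x)=\mathbb Ef\big(\sqrt{1-h^2}\,x+h\xi\big).$$
This Ornstein–Uhlenbeck operator is an injective self-adjoint contraction on $L^2(\phi)$. The function $O_hr$ is the density ratio of $\sqrt{1-h^2}\,W+h\xi$. Put
$$\delta_h=\|O_hr-1\|,\qquad\delta=\delta_0 .$$
Thus $\delta_h$ measures the non-Gaussianity that is visible at resolution $h$. The $\chi^2$-divergence of $P_\nu^{\otimes n}$ from $G_p^{\otimes n}$ is $(1+\delta^2)^n-1$, so
$$n_{GT}(\nu)\ge c\,\delta^{-2}.\tag{3}$$

The test exchanges reverse residuals between observations. For independent observations $(U,W)$ and $(U',W')$, let
$$W^t=tU+(W'-tU').$$
Under $\mathcal R_t$, this variable has the law of $W$. Under $P_\nu$,
$$W^p=p^2W+q^2W'+pq(Z-Z').$$
Let $r^*$ be the density ratio of $W^p$ to $\phi$. When $W$ and $W'$ are standard normal, so is $W^p$. It follows that $r^*\le B^2$.

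**Lemma 5.1.** *Every $\nu\in\mathcal N$ and $0\le h<1$ satisfy $\|O_h(r-r^*)\|\ge c\,\delta_h$.*

*Proof.* Comparing the variances of the normal summands gives $(O_hr)^*=O_h(r^*)$. Since $O_h$ preserves $\mathcal N$, it suffices to treat $h=0$. Let $d=\|r-r^*\|$.

Let $r_k$ be the coefficients of $r$ in the orthonormal Hermite basis. Then $r_0=1$, $r_1=r_2=0$ and $\sum r_k^2=1+\delta^2\le B$. The generating function $\mathbb Ee^{zW-z^2/2}=\sum r_kz^k/\sqrt{k!}$ gives
$$r_k^*=\sum_{j=0}^k\binom kj^{1/2}p^{2j}q^{2(k-j)}\,r_jr_{k-j}.$$
The squares of these weights sum to $(p^4+q^4)^k\le1$. For $k\ge3$, it follows that
$$(1-p^{2k}-q^{2k})|r_k|\le d+\sqrt B\sum_{3\le j<k}|r_j| .$$
By induction, $|r_k|\le C_kd$.

The Cauchy–Schwarz inequality also gives
$$\sum_{k>m}(r_k^*)^2\le(p^4+q^4)^m\big((1+\delta^2)^2-1\big)\le(p^4+q^4)^m(B+1)\delta^2 .$$
Choose $m=m(a,B)$ so that the right side is at most $\delta^2/4$. Splitting the coefficients of $r-1$ at $m$ yields $\delta\le Cd+d+\delta/2$. $\square$

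Given two independent samples $(U_i,W_i)$ and $(U_j',W_j')$, each of size $n$, write
$$S_f(t)=\frac1{n^2}\sum_{i,j}f\big(tU_i+W_j'-tU_j'\big).$$
The small constant $\tau=\tau(a,B)$ below is chosen in the proof of Theorem 5.2.

> **Algorithm 1: Residual exchange test**
>
> **Input:** a law $\nu\in\mathcal N$, a resolution $h\in(0,\frac12]$, and two samples of size $n$.
>
> **Step 1.** Set $d=\|O_h(r-r^*)\|$, $\psi=O_h^2(r-r^*)$ and $I=[p-\tau d,\,p+\tau d]$.
>
> **Step 2.** Fit the reverse regression on the first sample, and check that $E_{\tau d}$ occurs.
>
> **Step 3.** Check that $n^{-1}\sum_i\psi(W_i)^2\le20Bd^2$.
>
> **Step 4.** Check that $n^{-1}\sum_i\psi(W_i)\ge\sup_{t\in I}S_\psi(t)+d^2/2$.
>
> **Output:** $X\to Y$ if all three checks pass, and "Inconclusive" otherwise.

**Theorem 5.2.** *Every $\nu\in\mathcal N$ and $0<h\le1/2$ satisfy*
$$n_{IT}(\nu)\le C\Big(\frac1{\delta_h^2}+\frac{\log(1/h)}{\delta_h}\Big).$$

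*Proof.* By Lemma 5.1, it suffices to show that Algorithm 1 succeeds when
$$n\ge K\big(d^{-2}+d^{-1}\log(1/h)\big)$$
for a large constant $K=K(a,B)$.

We have $d\le B^2$, $|\psi|\le B^2$, $|\psi'|\le B^2/h$ and $\|\psi\|\le d$. Write $m_f(t)=\mathbb Ef(W^t)$ under $P_\nu$. Self-adjointness of $O_h$ and the bounds on $r$ and $r^*$ give
$$\mathbb E\psi(W)-m_\psi(p)=d^2,\qquad \mathbb E\psi(W)^2\le Bd^2,\qquad m_{\psi^2}(p)\le B^2d^2.\tag{4}$$

**Dependence on the slope.** Require $\tau\le p/(2B^2)$, so that $I\subset[p/2,3p/2]$. Given $(W,W')$, the variable $W^t$ is normal with mean $\mu_t=W'+tp(W-W')$ and standard deviation $\sigma_t=\sqrt2\,tq$. For bounded $f$, differentiating the normal density gives
$$\frac{\partial}{\partial t}\mathbb E_\xi f(\mu_t+\sigma_t\xi)=\mathbb E_\xi\Big[f(\mu_t+\sigma_t\xi)\,\frac{\mu_t'\xi+\sigma_t'(\xi^2-1)}{\sigma_t}\Big].\tag{5}$$
By the Cauchy–Schwarz inequality, $|m_f'|\le C\sqrt{m_{f^2}}$.

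Taking $f=\psi^2$ shows that $\sqrt{m_{\psi^2}}$ is $C$-Lipschitz. Hence $m_{\psi^2}\le Cd^2$ on $I$, and taking $f=\psi$ gives $|m_\psi'|\le Cd$ there. These constants do not depend on $\tau$. We can therefore fix $\tau$ so that
$$m_{\psi^2}(t)\le Cd^2,\qquad|m_\psi(t)-m_\psi(p)|\le d^2/8\qquad(t\in I).\tag{6}$$

**Level.** Let $Q\in\mathcal R_t$. If $t\notin I$, then Step 2 passes with probability at most $C/(nd^2)$, by Lemma 4.4.

Suppose that $t\in I$, and put $v=\mathbb E_Q\psi(W)^2$. If $v>40Bd^2$, Chebyshev's inequality shows that Step 3 passes with probability at most $4B^4/(nv)\le C/(nd^2)$.

Suppose instead that $v\le40Bd^2$. The statistics $n^{-1}\sum\psi(W_i)$ and $S_\psi(t)$ have the same mean. Each has variance at most $v/n$, since $S_\psi(t)$ is an average over cyclic matchings of means of $n$ i.i.d. terms. Thus Step 4 passes with probability at most $16v/(nd^4)\le C/(nd^2)$.

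In all cases, the level is at most $C/K$.

**Power.** We now work under $P_\nu$. For $f\in\{\psi,\psi^2\}$, take the Hoeffding decomposition
$$S_f=m_f+L_f+\Delta_f .$$
Here $L_f$ is the sum of the two centered averages obtained by conditioning on one observation, and $\Delta_f$ is the doubly centered remainder.

After conditioning on either observation, $W^t$ still has an independent normal summand with standard deviation $tq$. By (5), the two conditional means have $t$-derivatives bounded by $C(1+|U|)$ and $C(1+|U'|)$. Hence $\mathbb E|L_f'(t)|\le C/\sqrt n$. By (4), $\mathbb E|L_f(p)|\le Cd/\sqrt n$. Integrating over $I$ gives
$$\mathbb E\sup_I|L_f|\le Cd/\sqrt n\le Cd^2/\sqrt K.\tag{7}$$

Choose a grid $\Lambda\subset I$ of at most $2+C/(hd)$ points, such that every point of $I$ is within $hd^2/(640B^2)$ of it. Put $\ell=2+\log|\Lambda|$. Our choice of $n$ gives $\ell/n\le Cd/K$.

Symmetrize once in each sample, using independent random signs $e_i,e_j'$. This gives
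$$\mathbb E\max_\Lambda|\Delta_f|\le4\,\mathbb E\max_{t\in\Lambda}\Big|\frac1{n^2}\sum_{i,j}e_ie_j'\,f(tU_i+W_j'-tU_j')\Big|.$$
Given the data, each sum is a polynomial of degree two in the signs, with $L^2$ norm $\sqrt{S_{f^2}(t)}/n$. Bonami's inequality states that the $L^\ell$ norm of such a polynomial is at most $\ell-1$ times its $L^2$ norm (de la Peña and Giné, 1999, Chapter 3). Since $|\Lambda|^{1/\ell}\le e$,
$$\mathbb E\max_\Lambda|\Delta_f|\le\frac{C\ell}n\Big(\mathbb E\max_\Lambda S_{f^2}\Big)^{1/2}\le\frac{Cd}K\Big(\mathbb E\max_\Lambda S_{f^2}\Big)^{1/2}.\tag{8}$$

Let $V=\mathbb E\max_\Lambda S_{\psi^2}$. Apply (6)–(8) to $f=\psi^2$, using $\psi^4\le B^4\psi^2$. This yields $V\le Cd^2+Cd\sqrt V$, so $V\le Cd^2$. Applying (7) and (8) to $f=\psi$ now gives
$$\mathbb E\max_\Lambda|S_\psi-m_\psi|\le Cd^2/\sqrt K .$$
For large $K$, this maximum is at most $d^2/16$ with probability at least $0.95$.

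The Lipschitz bound on $\psi$ gives $\mathbb E(\sup_IS_\psi-\max_\Lambda S_\psi)\le d^2/320$. So this difference is also at most $d^2/16$ with probability at least $0.95$. By (4) and (6), with probability at least $0.9$,
$$\sup_IS_\psi\le\mathbb E\psi(W)-\tfrac34d^2 .$$
Chebyshev's inequality then shows that Step 4 fails with probability at most $0.1+C/K$.

Step 3 fails with probability at most $0.05$, by Markov's inequality. Step 2 fails with probability at most $C/K$, because $U$ and $W$ have unit variances, covariance $p$ and bounded fourth moments. For large $K$, the power is at least $2/3$. $\square$

This bound determines when the two tests need comparable sample sizes. Let $\omega:[0,\infty)\to[0,B]$ be continuous, concave and nondecreasing, vanishing only at $0$. Let $\mathcal N(\omega)$ consist of the laws in $\mathcal N$ with $|r(x)-r(y)|\le\omega(|x-y|)$ for all $x,y$.

**Theorem 5.3.** *Put $\Omega=\sup_{0<h<1}\omega(h)\log(1/h)$. Then*
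$$c\,(1+\Omega)\ \le\ \sup_{\nu\in\mathcal N(\omega)}\frac{n_{IT}(\nu)}{n_{GT}(\nu)}\ \le\ C\,(1+\Omega),$$
*with constants independent of $\omega$. In particular, the ratio is bounded if and only if $\omega(h)=O(1/\log(1/h))$ as $h\to0$.*

*Proof.* **Upper bound.** Concavity gives $\omega(yh)\le(1+y)\omega(h)$ for $y\ge0$. Hence
$$|r(x)-O_hr(x)|\le(2+|x|)\,\omega(h),\qquad\|r-O_hr\|\le3\omega(h).$$
Take the largest $h\le1/2$ with $\omega(h)\le\delta/6$. Then $\delta_h\ge\delta/2$. By Theorem 5.2 and (3),
$$n_{IT}/n_{GT}\le C\big(1+\delta\log(1/h)\big).$$
Either $h=1/2$ or $\delta=6\omega(h)$. Since $\delta\le\sqrt B$, both cases give the claim.

**Lower bound.** For $T>1$, put $A=\omega(1/T)/(4B)\le1/4$, and define
$$r(x)=1+A\sin Tx-A'\sin x,\qquad A'=ATe^{(1-T^2)/2}\le A.\tag{9}$$
The perturbation is odd, so the total mass and second moment equal one. The choice of $A'$ makes the mean zero. Also $\frac12\le r\le\frac32$, and by concavity,
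$$|r(x)-r(y)|\le4A\min(1,T|x-y|)\le\omega(|x-y|).$$
Thus (9) defines a law $\nu\in\mathcal N(\omega)$.

The ratio is always at least one. It therefore suffices to consider those $T$ for which $\omega(1/T)\log T$ exceeds a large constant. For these, $T$ is large and $A\log T\ge1$.

The statistic $\sin TW$ has mean zero under $\mathcal G$ and mean at least $A/4$ under $\nu$. Hence $n_{GT}(\nu)\le CA^{-2}$.

For the independence test, use the decomposition
$$\rho=1+A\sin=f*g,\qquad f=1+\sqrt{2A}\cos,\qquad g=1+\sqrt{2A}\sin .$$
It satisfies $\mathbb Ee^\iota\le(1+A)^2/(1-A)\le e^{4A}$. Take
$$n=\Big\lfloor\frac{\log T}{16A}\Big\rfloor\le(\log T)^2,\qquad M=T^{1/2},\qquad\lambda=T^{-1/4}.$$
Markov's inequality gives $\Pr(\sum\iota_i>\log M)\le T^{-1/4}$. The bound in Lemma 4.2 is therefore $O(T^{-1/8})$. Replacing $P_{\rho,T}$ by $P_\nu$ adds at most $nA'$, so the total is below $1/3$ for large $T$.

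It follows that $n_{IT}(\nu)\ge(\log T)/(16A)$, and so
$$n_{IT}(\nu)/n_{GT}(\nu)\ge c\,\omega(1/T)\log T .$$
Taking the supremum over $T$ completes the proof. $\square$

## 6 Examples

The following are consequences of the theorems, and no simulations are involved. They apply in particular to the design $Y=2X+\epsilon_Y$, $X\sim N(0,1)$, of Ding and Zhang.

### 6.1 Sinusoidal Noise

Consider (9) with any $0<A\le1/4$ and $T\ge T_0$. Then $\delta\asymp A$, and $\delta_h\asymp A$ for $h=c/T$. Theorem 5.2, inequality (3) and the last proof give
$$n_{GT}\asymp\frac1{A^2},\qquad n_{IT}\asymp\frac1{A^2}+\frac{\log T}A .$$
Both terms of Theorem 5.2 are therefore necessary.

### 6.2 Smoothness Classes

Evaluating $\Omega$ in Theorem 5.3 gives the following.

| Modulus of continuity $\omega(h)$ | Worst ratio $n_{IT}/n_{GT}$ |
|---|---|
| $\min(B,Lh^s)$, with $L\ge B$ and $0<s\le1$ | of order $(1+\log L)/s$ |
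| $(\log\frac1h)^{-s}$ near $0$, with $s\ge1$ | finite |
| $(\log\frac1h)^{-s}$ near $0$, with $0<s<1$ | infinite |

## 7 Conclusion

With a Gaussian cause, Gaussianity of the noise and independence in the reverse regression are equivalent in the population. Their tests can nevertheless require arbitrarily different sample sizes, because the reverse slope is unknown. The worst-case loss is logarithmic in the resolution of the non-Gaussian structure, and it is bounded exactly on log-Hölder classes.

The lower bounds hold for every method. The upper bounds assume one Gaussian source and a bounded density ratio, and they use tests tuned to the alternative. They do not show that a standard kernel test attains the same sample size.
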